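# A SHORT PROOF OF MIYASAWA'S THEOREM ON THE LEARNING PROCESS IN 2 × 2 GAMES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Consider a two-person game Γ with real payoff matrix

$$\|(a_{ij},b_{ij})\|,\qquad i,j=1,2.$$

Player I picks the row $i$ and receives $a_{ij}$, while player II picks the column $j$ and receives $b_{ij}$. Two mixed strategies $x^*=(x_1^*,x_2^*)$ and $y^*=(y_1^*,y_2^*)$ form an equilibrium if each is a best reply to the other.

Suppose Γ is repeated, and let $(i_k,j_k)$ be the pure strategies used in play $k=1,2,\dots$. Denote by $x(k)$ and $y(k)$ the vectors of relative frequencies with which I and II have used their strategies in the first $k$ plays.

**Definition 1.1.** The sequence $\{(i_k,j_k)\}$ is a *learning process* (Brown's fictitious play [2]) if, for every $k\ge1$, $i_{k+1}$ is a best reply to $y(k)$ and $j_{k+1}$ is a best reply to $x(k)$. The first pair is unrestricted.

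Miyasawa [1] proved that $(x(k),y(k))$ converges to an equilibrium in every 2 × 2 game, provided that an indifferent player always changes strategy. Some condition on ties is necessary [4]. His proof enumerates the sign patterns of the payoff differences and the four possible starts, and solves recurrences for the lengths of the phases of play.

The shortest later argument known to us is that of Monderer and Shapley [6]. It reduces a nondegenerate 2 × 2 game to a zero-sum game or to a game with identical interests, and then invokes a general convergence theorem for each class ([3] and [6]). Those theorems contain the work, and they give convergence only to the set of equilibria. Metrick and Polak [5] argue geometrically, distinguishing coordination games from games in which play spirals. Berger [7] treats nondegenerate 2 × n games, and Liang, Mohammadi and Zhang [8] treat nonlinear evaluations of payoffs. Both begin with the continuous-time process.

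The purpose of this note is to prove Miyasawa's full theorem directly, including the degenerate games and convergence to a single point. The proof uses no outside theorem, no continuous-time process, and no classification of games or starts. Either play becomes periodic for an elementary reason (§ 3), or a single estimate on a determinant gives convergence (§ 4). The rate $O(k^{-1/2})$ follows from the same estimate.

Several ingredients have precedents.

- When Γ has no pure equilibrium, our determinant is, up to sign, the cumulative duality gap of an equivalent zero-sum game. The induction that bounds it is a two-strategy form of Robinson's [3], whose method gives the same rate for zero-sum 2 × 2 games [9].
- The idea that such a quantity moves only when a player changes strategy, and that changes are rare when it is large, is used in [11] and [12]. Rare changes are also exploited in [10].
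- A conserved energy for both zero-sum and coordination games appears in [13], for regularized learning in continuous time.

The simplification offered here comes from two choices. We divide the cases by the behavior of the process instead of by the payoffs. We also extract information from the determinant only at changes of strategy, where the relative sign of its two terms is irrelevant. Coordination games and spiralling games then have the same proof.

## § 2. The learning process in terms of payoff differences

Put

$$L_j=a_{1j}-a_{2j},\qquad R_i=b_{i1}-b_{i2},$$

$$A(k)=L_{j_1}+\dots+L_{j_k},\qquad B(k)=R_{i_1}+\dots+R_{i_k},$$

with $A(0)=B(0)=0$. Then

$$\frac{A(k)}k=L_1y_1(k)+L_2y_2(k),\qquad \frac{B(k)}k=R_1x_1(k)+R_2x_2(k). \tag{2.1}$$

These numbers are the advantages of strategy 1 over strategy 2, for I and II respectively, against the opponent's past frequencies. Hence in a learning process $i_{k+1}=1$ when $A(k)>0$, and $i_{k+1}=2$ when $A(k)<0$. The sign of $B(k)$ governs $j_{k+1}$ in the same way. Signs take the three values $-1,0,1$.

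**Definition 2.1.** Let $k\ge1$. Player I *switches at* $k$ if $i_{k+1}\ne i_k$, and player II switches at $k$ if $j_{k+1}\neq j_k$. As in [1], a learning process is *special* if I switches at every $k\ge1$ with $A(k)=0$, and II switches at every $k\ge1$ with $B(k)=0$.

**THEOREM.** *For every 2 × 2 game Γ and every special learning process, whatever its first pair, there is an equilibrium $(x^*,y^*)$ of Γ such that $x(k)\to x^*$ and $y(k)\to y^*$. Moreover, $x(k)-x^*$ and $y(k)-y^*$ are $O(k^{-1/2})$.*

We first observe that limits $x^*,y^*$, if both exist, must form an equilibrium. By (2.1), $A(k)/k$ tends to the advantage of row 1 over row 2 against $y^*$. If this advantage is positive, then $i_k=1$ for all large $k$, so $x^*=(1,0)$. If it is negative, then likewise $x^*=(0,1)$. If it is zero, every strategy is a best reply to $y^*$. Thus $x^*$ is always a best reply to $y^*$, and the same reasoning applies to II.

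It remains to prove convergence at the stated rate. There are two cases.

## § 3. Case I: sign A(k) or sign B(k) is eventually constant

By symmetry, suppose that sign $A(k)$ is eventually constant. From some time on, player I either repeats one strategy or, if the sign is 0, alternates. In both events

$$B(k+2)-B(k)=R_{i_{k+1}}+R_{i_{k+2}}$$

is eventually constant. So $B(k)$ tends to $+\infty$, tends to $-\infty$, or eventually has period 2. For large $k$, therefore, sign $B(k)$ depends only on the parity of $k$.

From then on, the pair $(k \bmod 2,\ j_k)$ determines the next such pair. Since it has only four possible values, it is eventually periodic. Thus both $\{i_k\}$ and $\{j_k\}$ are eventually periodic, and their frequencies converge with error $O(1/k)$. Q.E.D.

## § 4. Case II: neither sign is eventually constant

A monotone sequence has an eventually constant sign, so neither $A$ nor $B$ is eventually monotone. Their increments are $L_{j_k}$ and $R_{i_k}$. It follows that $L_1L_2<0$, that $R_1R_2<0$, and that each player switches infinitely often.

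Multiplying a player's payoffs by a positive number does not affect the process. We may therefore assume

$$|L_1-L_2|=|R_1-R_2|=1,\qquad\text{whence}\qquad 0<|L_j|,\,|R_i|<1 .$$

If I switches at $k$, then $A(k-1)A(k)\le0$. Since $A$ moves by less than 1 at each play,

$$|A(k)|\le1\quad\text{whenever I switches at }k. \tag{4.1}$$

Now consider the determinant of two consecutive positions of the point $(A,B)$:

$$D(k)=A(k)B(k+1)-B(k)A(k+1)=A(k)R_{i_{k+1}}-B(k)L_{j_{k+1}} . \tag{4.2}$$

Substituting $A(k-1)=A(k)-L_{j_k}$ and $B(k-1)=B(k)-R_{i_k}$ gives $D(k-1)=A(k)R_{i_k}-B(k)L_{j_k}$. Hence

$$D(k)-D(k-1)=A(k)\,(R_{i_{k+1}}-R_{i_k})-B(k)\,(L_{j_{k+1}}-L_{j_k}). \tag{4.3}$$

So $D$ stays fixed when nobody switches, and by (4.1) it changes by at most 1 when I alone switches. Interchanging the players only reverses the sign of $D$.

**Lemma 4.1.** *In Case II, with the above normalization, for all positive integers $m$ and $k$,*

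$$|D(k)|\le 2m+\frac km .$$

*Proof of Lemma 4.1.* Fix $m$ and use induction on $k$. If $|A(k)|\le m$ and $|B(k)|\le m$, then $|D(k)|\le2m$ by (4.2). This covers every $k\le m$.

Otherwise $k>m$, and by symmetry we may suppose $|B(k)|>m$. Then $B(k-m),\dots,B(k)$ all have the same nonzero sign, so

$$j_{k-m+1}=\dots=j_{k+1}.$$

Consequently $A(k-m),\dots,A(k)$ is strictly monotone. The replies $i_{k-m+1},\dots,i_{k+1}$ to these numbers therefore change at most once, whichever reply is made at a possible zero. Thus at the times $k-m+1,\dots,k$, player II never switches and player I switches at most once. By (4.3), (4.1) and the induction hypothesis,

$$|D(k)|\le|D(k-m)|+1\le 2m+\frac{k-m}m+1=2m+\frac km .$$

Q.E.D.

Taking $m=\lfloor\sqrt k\rfloor\ge\sqrt k/2$ gives $|D(k)|\le4\sqrt k$. Let $\ell=\min(|L_1|,|L_2|)>0$. Whenever I switches at $k$, (4.2) and (4.1) give $\ell\,|B(k)|\le|D(k)|+1$, and so

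$$|B(k)|\le\frac5\ell\sqrt k . \tag{4.4}$$

Between two consecutive switches of I, endpoints included, $B(k)$ is an affine function of $k$. Since $\sqrt k$ is concave, (4.4) holds throughout that interval. Player I switches infinitely often, so (4.4) holds for all large $k$. By symmetry, $A(k)=O(\sqrt k)$ as well. Solving (2.1) for the frequencies, we obtain

$$x_1(k)=\frac{R_2}{R_2-R_1}+O(k^{-1/2}),\qquad y_1(k)=\frac{L_2}{L_2-L_1}+O(k^{-1/2}).$$

Case II is settled, and with it the theorem. Q.E.D.

**Remark.** The rule for ties was used only in § 3. If $L_1L_2R_1R_2\ne0$, it is not needed there either. Indeed, $A$ then cannot vanish twice in succession, so an eventually constant sign of $A$ is nonzero. Player I then stops switching, $B(k)$ tends to $+\infty$ or to $-\infty$, and player II stops switching too. For these games the theorem and its rate therefore hold however ties are broken.
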